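\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\Lt}{L^2_{\rho_{\mathcal{X}}}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{A Short Proof of the Optimality of Robust Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guo, Christmann and Shi obtained optimal rates for the last iterate of online kernel regression with a robust loss, both in the mean square distance and in the norm of the reproducing kernel Hilbert space (RKHS). We give a short, self-contained proof of their two theorems by telescoping a classical inequality for a single gradient step. This reduces the robust algorithm to least squares along every sample path, and it also bounds the variance of the least squares iterate. No bootstrap estimate of the risk of the iterates is needed. The proof removes the logarithmic factor from the mean square rate and weakens the requirement on the scale parameter for convergence in the RKHS.
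\end{abstract}

{\bf Keywords and Phrases:} Online learning, Robust regression, Last iterate, Energy inequality, Reproducing kernel Hilbert space

{\bf Mathematics Subject Classification:} 68T05, 62J02, 68Q32, 62L20

\section{Introduction}

An online method for regression reads each observation once and uses it for one gradient step. A robust loss limits the effect that a large residual can have on that step. This paper concerns the accuracy of the estimator that results from combining the two.

Let $\X$ be a measurable space, and let $z_t=(x_t,y_t)$, $t\ge1$, be independent samples from a distribution $\rho$ on $\X\times\R$. The target is the regression function $f_\rho(x)=\E[y\,|\,x]$. It is estimated in the RKHS $\HK$ of a positive semi-definite kernel $K$, where $h(x)=\langle h,K_x\rangle_K$ with $K_x=K(x,\cdot)$. The loss is $\mathcal L_\sigma(u)=W(u^2/\sigma^2)$, with a scale parameter $\sigma>0$ and a windowing function $W$ such that
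\begin{equation}\label{W1}
W'_+(0)>0,\qquad W'(s)>0\ \text{ for } s>0,\qquad C_W:=\sup_{s>0}W'(s)<\infty,
\end{equation}
and, for some $p>0$ and $c_p>0$,
\begin{equation}\label{W2}
|W'(s)-W'_+(0)|\le c_p s^p\qquad\text{for } s>0.
\end{equation}
We read $W'(0)$ as the right derivative $W'_+(0)$. These conditions admit non-convex losses, such as those of Cauchy and Welsch.

\begin{definition}
Robust online learning with step size $\eta>0$ starts from $f_1=0$ and sets
\begin{equation}\label{alg}
f_{t+1}=f_t-\eta\,W'(u_t^2/\sigma^2)\,u_tK_{x_t},\qquad u_t=f_t(x_t)-y_t.
\end{equation}
\end{definition}

Guo, Christmann and Shi \cite{GCS} bounded the error of $f_{T+1}$ in two norms. Their proof expands the error along powers of a deterministic operator. The noise in that expansion depends on the current iterate, so each error bound contains the errors of all earlier iterates. These have to be estimated separately, once for each norm, and the perturbation caused by $W$ is carried through every estimate.

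We avoid this in two steps. First, the difference between \eqref{alg} and online least squares is itself a least squares iteration with small outputs. One deterministic estimate therefore disposes of $W$ for both norms. Second, we center the least squares iterate at its mean and keep its random update operators. Each noise term then depends on one sample only, and the sum of the variances is bounded by a telescoping sum. Both steps use the same inequality, Lemma \ref{lem:energy}.

Section \ref{sec:main} states the theorems, and Section \ref{sec:related} compares the argument with earlier ones. Sections \ref{sec:prelim} and \ref{sec:proofs} contain the complete proof.

\section{Main Results}\label{sec:main}

We work in the setting of \cite{GCS}. The kernel is measurable, $0<\kappa:=\sup_x\sqrt{K(x,x)}<\infty$, and $|y|\le M$ almost surely. Let $\rho_\X$ be the law of $x$ and $\|\cdot\|_\rho$ the norm of $\Lt$. The integral operator $L_Kg=\int_\X g(x)K_x\,d\rho_\X(x)$ maps $\Lt$ into $\HK$. On either space it is compact, self-adjoint and positive, with norm at most $\kappa^2$. We use the standard inequalities
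\begin{equation}\label{norms}
\|h\|_\rho\le\|h\|_\infty\le\kappa\|h\|_K\quad(h\in\HK),\qquad
\|L_K^{1/2}g\|_K\le\|g\|_\rho\quad(g\in\Lt).
\end{equation}

\begin{assumption}\label{as:source}
There are $r>0$ and $g_\rho\in\Lt$ with $f_\rho=L_K^rg_\rho$.
\end{assumption}

The first theorem requires no information on the capacity of $\HK$.

\begin{theorem}\label{thm:L2}
Suppose that \eqref{W1}, \eqref{W2} and Assumption \ref{as:source} hold. Run \eqref{alg} with $\eta=\eta_0^{-1}T^{-\frac{2r}{2r+1}}$, where $\eta_0\ge C_W\kappa^2$. Then for all $T\ge1$ and $\sigma>0$,
\[
\E\|f_{T+1}-f_\rho\|_\rho^2\le C\max\Big\{T^{-\frac{2r}{2r+1}},\ T^{\frac{2p+2}{2r+1}}\sigma^{-4p}\Big\}.
\]
The constant $C$, given in \eqref{C}, depends on neither $T$ nor $\sigma$.
\end{theorem}

Theorem 1 of \cite{GCS} places a further lower bound on $\eta_0$ and has an extra factor $\log T$ in the first term, so it follows from Theorem \ref{thm:L2}. (Since $\log 1=0$, that statement is to be read for $T\ge2$.) For $\sigma\ge T^{\frac{r+p+1}{2p(2r+1)}}$ we obtain the optimal capacity independent rate $T^{-\frac{2r}{2r+1}}$; see \cite{YP} for its optimality.

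For the second theorem, let $\lambda_k$ be the positive eigenvalues of $L_K$, with eigenfunctions $\psi_k$ orthonormal in $\HK$. Then $\|\psi_k\|_\rho^2=\lambda_k$. As in \cite[Section 2]{GCS}, the identity
\begin{equation}\label{trace}
\sum_k\lambda_k=\int_\X K(x,x)\,d\rho_\X(x)
\end{equation}
is part of the setting.\footnote{It is automatic when $\HK$ is separable. Without it, the bound in $\HK$ can fail, both here and in \cite{GCS}. Take $K(x,x')=\mathbf 1_{\{x=x'\}}$, with $x$ uniform on $[0,1]$ and $y$ an independent random sign. Then $L_K=0$ and $f_\rho=0$, but $\|f_{T+1}\|_K^2=\eta^2T\,W'(\sigma^{-2})^2$.} It forces equality almost everywhere in Bessel's inequality $\sum_k\psi_k(x)^2\le K(x,x)$. Hence $K_x$ lies in the closed span of the $\psi_k$ for almost every $x$.

\begin{assumption}\label{as:cap}
There is $0<\beta<1$ with $\Tr(L_K^\beta)=\sum_k\lambda_k^\beta<\infty$.
\end{assumption}

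When $r>\frac12$, we identify $f_\rho$ with the element $L_K^{1/2}L_K^{r-1/2}g_\rho$ of $\HK$.

\begin{theorem}\label{thm:HK}
Suppose that \eqref{W1}, \eqref{W2}, Assumption \ref{as:source} with $r>\frac12$, and Assumption \ref{as:cap} hold. Run \eqref{alg} with $\eta=\eta_0^{-1}T^{\frac{1-2r-\beta}{2r+\beta}}$, where $\eta_0\ge C_W\kappa^2$. Then for all $T\ge1$ and $\sigma>0$,
\[
\E\|f_{T+1}-f_\rho\|_K^2\le\tilde C\max\Big\{T^{-\frac{2r-1}{2r+\beta}},\ T^{\frac{2p+2}{2r+\beta}}\sigma^{-4p}\Big\}.
\]
The constant $\tilde C$, given in \eqref{Ctilde}, depends on neither $T$ nor $\sigma$.
\end{theorem}

This implies Theorem 2 of \cite{GCS}, which has $2p+3$ in place of $2p+2$. The minimax rate $T^{-\frac{2r-1}{2r+\beta}}$ of \cite{BlM} is reached once $\sigma\ge T^{\frac{r+p+1/2}{2p(2r+\beta)}}$.

\section{Discussion on Related Work}\label{sec:related}

The only earlier proof of these rates for \eqref{alg} that we know is that of \cite{GCS}, which extends the least squares analysis of Ying and Pontil \cite{YP}. In the numbering of its arXiv version, it uses an error decomposition for each norm (Propositions 4.1 and 5.1). It sums the perturbation due to $W$ separately in the two norms. It then closes the estimates with a bootstrap induction on the expected risk (Proposition 4.5) and a further bound on $\E\|f_t\|_K^2$ (Lemma 5.1).

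Here one decomposition and one perturbation bound serve both norms, and the two closing steps disappear. In their place we only have to bound a deterministic sequence, the iterates of population gradient descent. This also removes two restrictions. The induction in \cite{GCS} needs $\eta\log T$ to be small. The proof of its Lemma 5.1 absorbs $\eta^2T$ into a constant, although this quantity is unbounded for the step size of Theorem \ref{thm:HK} when $2r+\beta<2$. Our proof treats all admissible $T$, $r$ and $\beta$ without distinguishing cases.

For the least squares loss, the capacity independent bound of \cite{YP} also contains $\log T$. In the functional linear model, Guo, Guo and Shi \cite{GGS} remove this factor under a capacity condition and obtain unsaturated rates in the RKHS norm. They assume a fourth moment condition and a sufficiently small constant in the step size. Varre, Pillaud-Vivien and Flammarion \cite{VPF} treat the last iterate in the noiseless case through a recursion on the eigenspaces of the covariance.

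The tools used below are known. Lemma \ref{lem:energy} is the energy inequality behind the worst-case analysis of the Widrow--Hoff rule by Cesa-Bianchi, Long and Warmuth \cite{CLW} and by Hassibi, Sayed and Kailath \cite{HSK}. Its first consequence, the pathwise bound on $\|f_t\|_K$, is Proposition 4.2 of \cite{GCS}. Lemma \ref{lem:spec} is a variant of the usual spectral estimate, Lemma 4.1 there. We prove all three. Robust batch gradient descent is treated as a perturbation of least squares in \cite{GHS,MMG}, and comparison with population gradient descent is used in \cite{YRC,LR}. Expansions in products of random update operators, centered at the risk minimizer, appear in Bach and Moulines \cite{BaM} and in Jain et al.\ \cite{Jain}. The energy estimate for the noiseless recursion is standard in that literature; see also \cite{BBG}.

Our contribution is the way these tools are combined. We apply the energy inequality to the difference of the two algorithms. We also center the random product expansion at the mean path and dominate that path by one square integrable function, which works even when $f_\rho\notin\HK$.

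\section{Preliminaries: Error Decomposition and Basic Estimates}\label{sec:prelim}

In both theorems the step size has the form $\eta=N/(\eta_0T)$ with $1\le N\le T$. Put
\[
w=W'_+(0),\qquad \gamma=w\eta,\qquad \theta=w/\eta_0,\qquad A=I-\gamma L_K.
\]
Letting $s\to0$ in \eqref{W2} shows that $w\le C_W$. Thus $\gamma\le\eta C_W\le\kappa^{-2}$ and $0\preceq A\preceq I$. Note also that $\gamma T=\theta N$.

Define the least squares iterates $g_t\in\HK$ and the deterministic iterates $m_t\in\HK$ by $g_1=m_1=0$ and
\[
g_{t+1}=g_t-\gamma(g_t(x_t)-y_t)K_{x_t},\qquad m_{t+1}=m_t+\gamma L_K(f_\rho-m_t).
\]
Then $f_\rho-m_{t+1}=A^tf_\rho$. Writing $\|\cdot\|_*$ for either $\|\cdot\|_\rho$ or $\|\cdot\|_K$, we have
\begin{equation}\label{decomp}
\tfrac13\,\E\|f_{T+1}-f_\rho\|_*^2\le
\E\|f_{T+1}-g_{T+1}\|_*^2+\E\|g_{T+1}-m_{T+1}\|_*^2+\|A^Tf_\rho\|_*^2.
\end{equation}
The first two terms are controlled by the following inequality.

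\begin{lemma}\label{lem:energy}
For $h\in\HK$, $x\in\X$, $v\in\R$ and $0\le a\le\kappa^{-2}$,
\[
\|h-a(h(x)-v)K_x\|_K^2\le\|h\|_K^2+a\big(v^2-h(x)^2\big).
\]
\end{lemma}

\begin{proof}
Expand the square and use $a^2K(x,x)\le a$. The left side is at most
$\|h\|_K^2-2a(h(x)-v)h(x)+a(h(x)-v)^2$, which equals the right side.
\end{proof}

We begin with the only term that involves the robust loss.

\begin{proposition}\label{prop:robust}
Let $C_1=c_p^2(2M)^{4p+2}/(w\eta_0)$. Almost surely,
\[
\|f_{T+1}-g_{T+1}\|_K^2\le C_1N^{2p+2}\sigma^{-4p}.
\]
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:energy} to each step of \eqref{alg}, with $a=\eta W'(u_t^2/\sigma^2)$ and $v=y_t$. For $t\le T$ this gives $\|f_t\|_K^2\le T\eta C_WM^2\le NM^2/\kappa^2$, and hence $|u_t|\le2M\sqrt N$.

The difference $d_t=f_t-g_t$ starts at $d_1=0$. Since $g_t(x_t)-y_t=u_t-d_t(x_t)$, it satisfies
\[
d_{t+1}=d_t-\gamma(d_t(x_t)-v_t)K_{x_t},\qquad v_t=\frac{w-W'(u_t^2/\sigma^2)}{w}\,u_t.
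\]
By \eqref{W2}, $|v_t|\le w^{-1}c_p\sigma^{-2p}(2M\sqrt N)^{2p+1}$. Lemma \ref{lem:energy}, now with $a=\gamma$ and $v=v_t$, gives
$\|d_{T+1}\|_K^2\le\gamma\sum_{t=1}^Tv_t^2\le C_1N^{2p+2}\sigma^{-4p}$.
\end{proof}

For the second term, define $P_th=h-\gamma h(x_t)K_{x_t}$. These operators are self-adjoint on $\HK$, independent and identically distributed, and $\E[P_th]=Ah$. Set
\[
Q_0=I,\qquad Q_j=P_j\cdots P_1,\qquad G(x)=M+\max_{1\le t\le T}|m_t(x)|.
\]
The function $G$ is deterministic.

\begin{proposition}\label{prop:var}
In either norm,
\begin{equation}\label{var}
\E\|g_{T+1}-m_{T+1}\|_*^2\le\gamma^2\sum_{j=0}^{T-1}\int_\X G(x)^2\,\E\|Q_jK_x\|_*^2\,d\rho_\X(x).
\end{equation}
Moreover, for every $h\in\HK$,
\begin{equation}\label{tele}
\gamma\sum_{j=0}^{T-1}\E\|Q_jh\|_\rho^2\le\|h\|_K^2-\|A^Th\|_K^2.
\end{equation}
\end{proposition}

\begin{proof}
The element $\zeta_t=(y_t-m_t(x_t))K_{x_t}-L_K(f_\rho-m_t)$ depends only on $z_t$ and has mean zero. The two recursions give $g_{t+1}-m_{t+1}=P_t(g_t-m_t)+\gamma\zeta_t$, so
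\[
g_{T+1}-m_{T+1}=\gamma\sum_{t=1}^TZ_t,\qquad Z_t=P_T\cdots P_{t+1}\zeta_t,
\]
where an empty product is $I$. If $s<t$, then $Z_t$ does not involve $z_s$, while $Z_s$ has mean zero in $z_s$ when the other samples are fixed. Thus $\E\langle Z_s,Z_t\rangle_*=0$. Next, condition on $z_{t+1},\dots,z_T$ and bound the variance by the second moment:
\[
\E\|Z_t\|_*^2\le\E\Big[(y_t-m_t(x_t))^2\,\|P_T\cdots P_{t+1}K_{x_t}\|_*^2\Big].
\]
Here $|y_t-m_t(x_t)|\le G(x_t)$, and $P_T\cdots P_{t+1}$ is independent of $z_t$ and distributed as $Q_{T-t}$. Summing over $t$ proves \eqref{var}.

Lemma \ref{lem:energy} with $v=0$ gives $\gamma\,(Q_jh)(x_{j+1})^2\le\|Q_jh\|_K^2-\|Q_{j+1}h\|_K^2$. Since $x_{j+1}$ is independent of $Q_j$, the left side has expectation $\gamma\,\E\|Q_jh\|_\rho^2$. Sum over $j$ and use $\E\|Q_Th\|_K^2\ge\|\E[Q_Th]\|_K^2=\|A^Th\|_K^2$ to obtain \eqref{tele}.
\end{proof}

What remains is deterministic and is covered by one spectral estimate.

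\begin{lemma}\label{lem:spec}
For $s>0$, an integer $t\ge0$ and $g\in\Lt$,
\[
\|L_K^sA^tg\|_\rho\le\Big(\frac{1+s}{\kappa^{-2}+\gamma t}\Big)^s\|g\|_\rho.
\]
\end{lemma}

\begin{proof}
Each $\lambda$ in the spectrum of $L_K$ satisfies $\lambda(\kappa^{-2}+\gamma t)\le1+\gamma\lambda t\le(1+s)e^{\gamma\lambda t/s}$. Raise this to the power $s$ and use $0\le(1-\gamma\lambda)^t\le e^{-\gamma\lambda t}$.
\end{proof}

\section{Convergence Analysis}\label{sec:proofs}

The two theorems correspond to two choices of $h$ in \eqref{tele}, namely $h=K_x$ and $h=\psi_k$.

\subsection{Convergence in $L^2_{\rho_{\mathcal X}}$}

\begin{proof}[Proof of Theorem \ref{thm:L2}]
Here $N=T^{1/(2r+1)}$ and $\gamma=\theta N^{-2r}$. By \eqref{var} and \eqref{tele} with $h=K_x$,
\[
\E\|g_{T+1}-m_{T+1}\|_\rho^2\le\gamma\kappa^2\|G\|_\rho^2.
\]
We have $G\le M+\sum_{t\ge1}|m_{t+1}-m_t|$ and $m_{t+1}-m_t=\gamma L_K^{1+r}A^{t-1}g_\rho$. Lemma \ref{lem:spec} therefore gives
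\[
\|G\|_\rho\le M+(2+r)^{1+r}\|g_\rho\|_\rho\sum_{t\ge0}\frac{\gamma}{(\kappa^{-2}+\gamma t)^{1+r}}.
\]
The term $t=0$ of the series is at most $\kappa^{2r}$, and the rest is at most $\int_0^\infty(\kappa^{-2}+u)^{-1-r}du=\kappa^{2r}/r$. Hence
\[
\|G\|_\rho\le B:=M+(2+r)^{1+r}(1+1/r)\kappa^{2r}\|g_\rho\|_\rho.
\]
Lemma \ref{lem:spec} also gives $\|A^Tf_\rho\|_\rho\le\big(\frac{1+r}{\theta N}\big)^r\|g_\rho\|_\rho$. Insert these bounds in \eqref{decomp}, and treat its first term by \eqref{norms} and Proposition \ref{prop:robust}. We obtain $\E\|f_{T+1}-f_\rho\|_\rho^2\le C\max\{N^{-2r},N^{2p+2}\sigma^{-4p}\}$ with
\begin{equation}\label{C}
C=3\Big[\kappa^2C_1+\theta\kappa^2B^2+\Big(\frac{1+r}{\theta}\Big)^{2r}\|g_\rho\|_\rho^2\Big].
\end{equation}
This is the stated bound.
\end{proof}

\subsection{Capacity Dependent Analysis in $\mathcal H_K$}

\begin{proof}[Proof of Theorem \ref{thm:HK}]
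Here $N=T^{1/(2r+\beta)}$ and $\gamma=\theta N^{1-2r-\beta}$. Since $f_\rho\in\HK$ and $m_t=(I-A^{t-1})f_\rho$, we have $G\le\tilde B:=M+\kappa\|f_\rho\|_K$.

The element $Q_jK_x$ is a linear combination of $K_x,K_{x_1},\dots,K_{x_j}$. By \eqref{trace}, it lies almost surely in the closed span of the $\psi_k$, for almost every $x$. Parseval's identity then gives $\|Q_jK_x\|_K^2=\sum_k(Q_j^*\psi_k)(x)^2$. The adjoint $Q_j^*=P_1\cdots P_j$ has the same distribution as $Q_j$, so
\[
\int_\X\E\|Q_jK_x\|_K^2\,d\rho_\X(x)=\sum_k\E\|Q_j\psi_k\|_\rho^2.
\]
Now apply \eqref{var}, and then \eqref{tele} with $h=\psi_k$. Since $1-(1-u)^{2T}\le\min\{1,2Tu\}\le(2Tu)^\beta$ for $0\le u\le1$,
\[
\E\|g_{T+1}-m_{T+1}\|_K^2\le\gamma\tilde B^2\sum_k\big(1-(1-\gamma\lambda_k)^{2T}\big)
\le2^\beta\theta^{1+\beta}\tilde B^2\Tr(L_K^\beta)\,N^{1-2r}.
\]
Finally, \eqref{norms} and Lemma \ref{lem:spec} give
\[
\|A^Tf_\rho\|_K\le\|L_K^{r-1/2}A^Tg_\rho\|_\rho\le\Big(\frac{r+1/2}{\theta N}\Big)^{r-1/2}\|g_\rho\|_\rho.
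\]
Together with Proposition \ref{prop:robust} and \eqref{decomp}, these bounds yield $\E\|f_{T+1}-f_\rho\|_K^2\le\tilde C\max\{N^{1-2r},N^{2p+2}\sigma^{-4p}\}$ with
\begin{equation}\label{Ctilde}
\tilde C=3\Big[C_1+2^\beta\theta^{1+\beta}\tilde B^2\Tr(L_K^\beta)+\Big(\frac{r+1/2}{\theta}\Big)^{2r-1}\|g_\rho\|_\rho^2\Big].
\end{equation}
This is the stated bound.
\end{proof}

\end{document}
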